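# The Dimension of Gaussian Mixed Ancestral Graph Models, by Regression Coordinates

Claude

*Autonomous unpublished manuscript*

We begin with the vocabulary needed for the dimension theorem of Spirtes, Richardson and Meek (1997), of which this note gives a shorter proof. A **graph** has finitely many vertices. Two distinct vertices are joined by at most one edge, either **directed** ($a\to b$) or **bi-directed** ($a\leftrightarrow b$), and are then **adjacent**. If $a\to b$, then $a$ is a **parent** of $b$. If $a=b$ or $a\to\cdots\to b$, then $a$ is an **ancestor** of $b$. The set of ancestors of members of $S$ is written $\mathrm{An}(S)$.

A **walk** is a sequence of vertices, each adjacent to the next, and a **path** is a walk without repetitions. An interior occurrence of a vertex on a walk is a **collider** if both of its edges have an arrowhead there, and a **non-collider** otherwise. Distinct vertices $a,b\notin Z$ are **d-connected** given $Z$ if some path between them has all its colliders in $\mathrm{An}(Z)$ and no non-collider in $Z$. Otherwise they are **d-separated** given $Z$. In Figure 1, vertices 1 and 4 are d-separated given $\{2\}$ and d-connected given $\{3\}$.

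$$1\;\to\;3\;\leftrightarrow\;4\;\leftarrow\;2$$

*Figure 1*

Two elementary observations will each be used twice.

- **(W1)** Every vertex on a path is an ancestor of an endpoint or of a collider. To see this, follow directed edges along the path for as long as possible.
- **(W2)** A walk between distinct vertices with no non-collider in $Z$ can be shortened to a path with the same endpoints and the same property. To do so, repeatedly cut out the part between two occurrences of a vertex. Two colliders always merge into a collider.

A path between $a$ and $b$ is **inducing** if all its interior vertices are colliders and lie in $\mathrm{An}(\{a,b\})$. A **MAG** (mixed, or maximal, ancestral graph) is a graph in which:

1. there is no directed cycle;
2. no bi-directed edge joins a vertex to one of its ancestors;
3. the endpoints of every inducing path are adjacent.

Let $M$ be a MAG with $e$ edges. Number its vertices $1,\dots,k$ so that parents precede their children, and put $n=k(k+1)/2$ and $d=k+e$. Throughout, $X=(X_1,\dots,X_k)$ is normal with mean zero, and its covariance matrix $\Sigma$ lies in the set PD of positive definite matrices. We identify a distribution with its covariance matrix, and write $\Sigma_A$ for the principal submatrix on $A$.

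There are two senses in which $M$ represents a family of distributions.

- A **linear parameterization** of $M$ is a system $X=BX+\varepsilon$ with $\Omega=\mathrm{var}(\varepsilon)$ positive definite, where $B_{vu}=0$ unless $u\to v$, and $\Omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. The free entries of $(B,\Omega)$ range over a non-empty open set $\Theta\subseteq\mathbb R^d$. The family $\mathrm{Lin}(M)$ is the image of $\Theta$ under the smooth map
$$\varphi(B,\Omega)=(I-B)^{-1}\,\Omega\,(I-B)^{-\top}.$$
- The family $\mathrm{Markov}(M)$ consists of the $\Sigma\in\mathrm{PD}$ for which $\mathrm{cov}(X_a,X_b\mid X_Z)=0$ whenever $a$ and $b$ are d-separated given $Z$.

Spirtes, Richardson and Meek (1997, Theorems 5 and 6) showed that these families coincide and form a curved exponential family of dimension $d$. They extend $M$ to a complete MAG, prove that it parameterizes all of PD, and delete the added edges again. The directed edges go first. The bi-directed edges go one at a time in a special order, and each deletion needs a perturbation formula and a check that the graph is still a MAG. Richardson and Spirtes (2002, Section 8) extended the results to graphs that also have undirected edges, which are not considered here.

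There is already a short argument that $\mathrm{Lin}(M)$ is a manifold: regression on parents inverts $\varphi$ smoothly. See Richardson and Spirtes (2002) and, for general injective $\varphi$, Drton, Foygel and Sullivant (2011) and Drton (2018, Section 3.5). We reuse that inverse. By itself it does not show that $\mathrm{Markov}(M)$ is a manifold or that the two families agree, and this is where most of the work in the original proof lies.

The proof below never modifies the graph, and it treats all missing edges alike. It has two steps.

- Certain regression coefficients and log variances form a coordinate system that maps PD onto $\mathbb R^n$ (Lemma 3).
- Each missing edge makes one coordinate vanish on $\mathrm{Markov}(M)$, which leaves a copy of $\mathbb R^d$. The family $\mathrm{Lin}(M)$ is open and closed in that copy, and so fills it (Theorem 1).

As a by-product, a single global chart turns the family into a linear subspace.

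Lemmas 1 and 2 are known facts, for which the original paper relies on earlier work. We prove them so that no result about graphical models has to be assumed.

The first lemma only reconciles definitions. In the original paper a MAG is a graph $\mathrm{MAG}(D,O)$, built from a directed acyclic graph $D$ and a set $O$ of its vertices. Call a path of $D$ between $a,b\in O$ **inducing relative to $O$** if it has no non-collider in $O$ and its colliders are ancestors of $a$ or $b$. Then $\mathrm{MAG}(D,O)$ has vertex set $O$, and joins $a$ and $b$ exactly when there is such a path. The edge is $a\to b$ if $a$ is an ancestor of $b$ in $D$, and $a\leftrightarrow b$ if neither is an ancestor of the other.

**Lemma 1:** Every graph $\mathrm{MAG}(D,O)$ satisfies conditions 1, 2 and 3.

**Proof.** Ancestors in $\mathrm{MAG}(D,O)$ are ancestors in $D$, which gives 1 and 2.

For 3, take an inducing path between $a$ and $b$ in $\mathrm{MAG}(D,O)$. Replace each of its edges, say between $c$ and $c'$, by a path $Q$ of $D$ that is inducing relative to $O$. By (W1), every vertex of $Q$ is an ancestor in $D$ of $c$ or $c'$, and hence of $a$ or $b$. If the replaced edge has an arrowhead at $c$, then so does $Q$. Otherwise $Q$ would begin $c\to x$, and either $D$ would have a cycle or $c$ would be an ancestor of $c'$.

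The resulting walk therefore has no non-collider in $O$. By (W2) it shortens to a path that is inducing relative to $O$, so $a$ and $b$ are adjacent. ∴

The second lemma is due to Spirtes et al. (1998) and Koster (1999). The rerouting at the end of its proof is the usual link between d-separation and moral graphs (Lauritzen et al. 1990).

**Lemma 2:** If $M$ is a MAG, then $\mathrm{Lin}(M)\subseteq\mathrm{Markov}(M)$.

**Proof.** Let $\Sigma=\varphi(B,\Omega)$, and suppose that $\mathrm{cov}(X_a,X_b\mid X_Z)\ne0$. We must find a d-connecting path. The set $A=\mathrm{An}(\{a,b\}\cup Z)$ contains the parents of its members, so $X_A=B_AX_A+\varepsilon_A$ and
$$K:=(\Sigma_A)^{-1}=(I-B_A)^\top(\Omega_A)^{-1}(I-B_A).$$

Inversion preserves block diagonal form. So if the $(x,y)$ entry of the inverse of a symmetric matrix is non-zero, then $x=y$ or a chain of non-zero entries of the matrix links $x$ to $y$. Applied to $\Omega_A$, this shows that whenever $K_{uw}\neq0$ and $u\ne w$, there is a walk
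$$u\to x\leftrightarrow\cdots\leftrightarrow y\leftarrow w$$
in $A$, where the first edge, the last edge or the bi-directed part may be absent. Such a walk has no non-colliders.

The conditional covariance matrix of $X_{A\setminus Z}$ given $X_Z$ is $(K_{A\setminus Z})^{-1}$. Hence a chain of non-zero entries of $K$ links $a$ to $b$ within $A\setminus Z$. Joining the corresponding walks and applying (W2) gives a path from $a$ to $b$ in $A$ with no non-collider in $Z$. Let $U$ be such a path with the fewest colliders.

Suppose a collider $c$ of $U$ is not in $\mathrm{An}(Z)$. Then some directed path $Q$ in $A\setminus Z$ leads from $c$ to an endpoint, say $a$. Let $x$ be the last vertex of $U$, read from $a$ to $b$, that lies on $Q$. Follow $Q$ backwards from $a$ to $x$, and then $U$ from $x$ to $b$. This path lies in $A$, has no non-collider in $Z$, and has fewer colliders than $U$, a contradiction. So $U$ is d-connecting. ∴

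We now define the coordinates. For $j<v$, let
$$A_{jv}=\mathrm{An}(\{j,v\})\setminus\{v\}\subseteq\{1,\dots,v-1\}.$$
For any $\Sigma\in\mathrm{PD}$, let $\beta_{jv}$ be the coefficient of $X_j$ in the regression of $X_v$ on the variables in $A_{jv}$, and let
$$\tau_v=\log\mathrm{var}(X_v\mid X_1,\dots,X_{v-1}).$$
Write $h(\Sigma)\in\mathbb R^n$ for the list of all the $\beta_{jv}$ and $\tau_v$. In Figure 1, for instance, $\beta_{14}$, $\beta_{24}$ and $\beta_{34}$ come from three different regressions of $X_4$: on $\{1,2\}$, on $\{2\}$ and on $\{1,2,3\}$.

When ancestry orders the vertices totally, these are the modified Cholesky parameters of Pourahmadi (1999). For discrete variables, Bergsma and Rudas (2002) and Evans and Richardson (2013) describe models by the vanishing of parameters taken from different margins. Drton, Foygel and Sullivant (2011, Section 3) invert $\varphi$ one column at a time, as we are about to do for $h$. We have not found the next lemma, or its use in Theorem 1, in earlier work.

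**Lemma 3:** If $M$ is a MAG, then $h$ is a diffeomorphism from PD onto $\mathbb R^n$.

**Proof.** Fix $v$ and a positive definite covariance matrix $\Gamma$ for $X_1,\dots,X_{v-1}$. Its positive definite extensions to $X_v$ correspond one-to-one to the pairs $(s,\tau_v)\in\mathbb R^{v-1}\times\mathbb R$, where
$$s=(\Sigma_{jv})_{j<v},\qquad \Sigma_{vv}=\exp(\tau_v)+s^\top\Gamma^{-1}s.$$
Abbreviate $A_{jv}$ to $A_j$. The coefficient $\beta_{jv}$ is entry $j$ of $(\Gamma_{A_j})^{-1}s_{A_j}$, which is linear in $s$. Thus $(\beta_{jv})_{j<v}=Ts$, where row $j$ of the square matrix $T=T(\Gamma)$ is row $j$ of $(\Gamma_{A_j})^{-1}$, padded with zeros.

Group together the indices $j$ that have the same set $A_j$, and order the groups by the size of that set. If $T_{ju}\neq0$ then $u\in A_j$, and so $A_u\subseteq A_j$. Hence $T$ is block triangular. Each diagonal block is a principal submatrix of some $(\Gamma_{A_j})^{-1}$, and so is positive definite. Therefore $T$ is invertible.

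Taking $v=1,\dots,k$ in turn, any prescribed values of the coordinates now determine exactly one $\Sigma\in\mathrm{PD}$, through $s=T^{-1}(\beta_{jv})_{j<v}$ and the formula for $\Sigma_{vv}$. Both $h$ and this inverse are composed of sums, products, matrix inverses, exponentials and logarithms, so both are smooth. ∴

Let $\mathrm{Zero}(M)$ be the set of $\Sigma\in\mathrm{PD}$ with $\beta_{jv}=0$ for every non-adjacent pair $j<v$. By Lemma 3, the remaining $d$ coordinates identify $\mathrm{Zero}(M)$ with $\mathbb R^d$.

**Theorem 1:** If $M$ is a MAG, then $\mathrm{Lin}(M)=\mathrm{Markov}(M)=\mathrm{Zero}(M)$, and $\varphi$ is a diffeomorphism from $\Theta$ onto this set.

**Proof.** Let $j<v$ be non-adjacent. We use the same separating set as the original paper, $Z=\mathrm{An}(\{j,v\})\setminus\{j,v\}$. By (W1), a path d-connecting $j$ and $v$ given $Z$ would have all its interior vertices in $Z$. They would all be colliders, so the path would be inducing, contrary to condition 3. Hence on $\mathrm{Markov}(M)$,
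$$\beta_{jv}=\frac{\mathrm{cov}(X_j,X_v\mid X_Z)}{\mathrm{var}(X_j\mid X_Z)}=0.$$
Together with Lemma 2, this gives
$$\varnothing\ne\mathrm{Lin}(M)\subseteq\mathrm{Markov}(M)\subseteq\mathrm{Zero}(M)\cong\mathbb R^d.$$
Since $\mathbb R^d$ is connected, the three sets are equal once $\mathrm{Lin}(M)$ is shown to be closed and open in $\mathrm{Zero}(M)$.

For $\Sigma\in\mathrm{PD}$, let row $v$ of $\hat B(\Sigma)$ hold the coefficients of the regression of $X_v$ on its parents, with zeros elsewhere. Put $\hat\Omega(\Sigma)=(I-\hat B)\Sigma(I-\hat B)^\top$. Both maps are smooth on PD. In a linear parameterization, each parent of $X_v$ is a linear combination of errors of ancestors of $v$ other than $v$. By condition 2, these errors are uncorrelated with $\varepsilon_v$. Therefore
$$\Sigma=\varphi(B,\Omega)\quad\text{implies}\quad\hat B(\Sigma)=B\ \text{ and }\ \hat\Omega(\Sigma)=\Omega.\tag{$*$}$$

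*Closed.* A matrix $\Sigma\in\mathrm{PD}$ lies in $\mathrm{Lin}(M)$ exactly when $\hat\Omega(\Sigma)_{uv}=0$ for all distinct $u,v$ not joined by a bi-directed edge. Necessity follows from $(*)$. For sufficiency, $(\hat B,\hat\Omega)$ then lies in $\Theta$, and $\varphi$ maps it to $\Sigma$. These equations define a closed set.

*Open.* Regard $\varphi$ as a smooth map from the open set $\Theta\subseteq\mathbb R^d$ to $\mathrm{Zero}(M)\cong\mathbb R^d$. By $(*)$, the free entries of $(\hat B,\hat\Omega)$ give it a smooth left inverse. By the chain rule, its $d\times d$ Jacobian is invertible everywhere. By the inverse function theorem, its image is open.

So the three sets are equal, and the smooth left inverse of $\varphi$ is its inverse. ∴

For a complete MAG, $\mathrm{Zero}(M)=\mathrm{PD}$. The fact that a complete MAG parameterizes every positive definite matrix, which is an ingredient of the original proof, is thus a special case of Theorem 1.

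It remains to put the result in the language of exponential families. We use the same criterion as the original paper (Kass and Vos 1997, Theorem 4.2.1). Let a regular exponential family have an $n$-dimensional natural parameter space $N$. A subset $N_0$ gives a **locally parameterized curved exponential family** of dimension $d$ if each of its points has an open neighborhood $U\subseteq N$ and a diffeomorphism $g:U\to\mathbb R^d\times\mathbb R^{n-d}$ with $N_0\cap U=g^{-1}(\mathbb R^d\times\{0\})$.

**Theorem 2:** Let $M$ be a MAG with $k$ vertices and $m$ non-adjacent pairs of vertices. The non-singular zero-mean normal distributions that $M$ represents, whether by linear parameterization or by d-separation, form a locally parameterized curved exponential family of dimension $k(k+1)/2-m$. One chart serves for the whole family.

**Proof.** The non-singular zero-mean normal distributions form a regular exponential family with natural parameter $\eta=\Sigma^{-1}$ and $N=\mathrm{PD}$. Take $U=N$ and $g(\eta)=h(\eta^{-1})$, listing last the $m$ coordinates that belong to non-adjacent pairs. Matrix inversion is a diffeomorphism of PD, so by Lemma 3, $g$ is a diffeomorphism onto $\mathbb R^{n-m}\times\mathbb R^m$. By Theorem 1, the family represented by $M$, in either sense, is $g^{-1}(\mathbb R^{n-m}\times\{0\})$. ∴
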